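\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\abs}[1]{|#1|}
\newcommand{\CVaR}{\operatorname{CVaR}}
\newcommand{\VI}{\operatorname{VI}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Rhat}{\widehat{R}}
\newcommand{\rhat}{\widehat{r}}
\newcommand{\hhat}{\widehat{h}}
\newcommand{\lhat}{\widehat{\ell}}
\newcommand{\oprocend}{\relax\ifmmode\else\unskip\hfill\fi\hbox{$\bullet$}}
\newcommand{\longthmtitle}[1]{\mbox{}\textup{\textsl{(#1):}}}
\renewcommand{\theenumi}{(\roman{enumi})}
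\renewcommand{\labelenumi}{\theenumi}
\allowdisplaybreaks

\begin{document}

\title{Non-additive Risk Measures Square the Sample Complexity of Wardrop Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine how fast the edge flows of a risk-based Wardrop equilibrium can be estimated from $N$ samples of independent, bounded edge delays. With risk-neutral agents, $m$ edges, and strongly increasing costs, the error is $O(\sqrt{m/N})$. We prove that if the risk measure fails to be additive on a single pair of independent random variables, then every estimator has worst-case error at least of order $N^{-1/4}$, already on networks with $O(\log N)$ edges and unit cost slopes. For risk measures whose empirical estimates concentrate, this gives a dichotomy. The optimal exponent is $1/2$ for additive risk measures and $1/4$ for all others, and sample average approximation attains the latter. For the conditional value-at-risk (CVaR) at level $\alpha$, a small error $\epsilon$ requires order $(1-\alpha)/(\alpha\epsilon^4)$ samples on a series-parallel network with four nodes, one origin-destination pair, and $O(\log(1/\epsilon))$ edges. This is tight up to a factor $\log\log(1/\epsilon)$. If one delay depends on the flow, even through a Lipschitz constant exponentially small in $m$, then no estimator is uniformly consistent.
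\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a routing game with feasible path flows $\HH$ and edge-path incidence matrix $Q$. Its risk-based Wardrop equilibria are the solutions of the variational inequality $\VI(\HH,G)$, that is, the flows $h^*\in\HH$ with
\begin{align}\label{eq:vi}
(h-h^*)^\top G(h^*)\ge 0\quad\text{for all }h\in\HH,
\end{align}
where the cost of a path $p$ at the edge flow $\ell=Qh$ is
\begin{align}\label{eq:G}
G_p(h)=\sum_{e\in p}c_e(\ell_e)+r_p,\qquad r_p=R\Bigl[\sum_{e\in p}u_e\Bigr].
\end{align}
Here $c_e$ is a known congestion cost, $u_e$ is a random delay, and $R$ is a risk measure such as the CVaR. The distribution of the delays is accessible only through $N$ samples. We ask how large $N$ must be for any method to locate the equilibrium within distance $\epsilon$.

The question comes from the work of Cherukuri~\cite{C19,C22} on sample average approximation (SAA) of CVaR-based variational inequalities, whose Sioux Falls experiment has the form~\eqref{eq:G}. He proves consistency and exponential convergence in distance. As in the earlier theory for expectations~\cite{Xu}, the resulting sample size involves $\delta(\epsilon)^{-2}$, where $\delta$ is a stability modulus of the unknown problem. In~\cite{C22} this modulus is estimated only for strongly monotone maps with additive uncertainty, where it is linear. The map $G$ is not strongly monotone once two feasible path flows induce the same edge flow. Related algorithms and guarantees include stochastic approximation for CVaR-based variational inequalities~\cite{VC} and finite-sample bounds for risk-averse Bayesian games~\cite{TX}. We know of no earlier determination of the optimal rate for~\eqref{eq:vi}.

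There is a natural guess. Each $r_p$ can be estimated at rate $N^{-1/2}$, and with strongly increasing costs the equilibrium edge flows are Lipschitz in the edge costs~\cite{DN}. This suggests that $\epsilon^{-2}$ samples suffice, up to a polynomial in the size of the network. We show that the guess is false for the CVaR, and we identify the risk measures for which it holds.

The deciding property is additivity over independent sums. Equilibria with non-additive path costs were studied in~\cite{GB} and, for risk-averse agents, in~\cite{OS,NS}. Cominetti and Torrico~\cite{CT} advocated additive risk measures because they give consistent route choices and tractable equilibria. The monotone additive ones are the mixtures of entropic risk measures~\cite{MPST}. Our results give additivity a statistical characterization.

Our constructions amplify a small non-additive perturbation exponentially. Ill-conditioned $0/1$ matrices are classical~\cite{AV}, and repeated doubling is used in~\cite{DO} to encode large coefficients in three-way transportation problems. Exponential effects in multi-commodity routing appear in~\cite{LRTW,KS}. Those works concern the equilibrium cost under edge removals or edge-wise deviations. In our setting edge-wise perturbations are never amplified in the edge flows, so the effect has to come from the risk measure.

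The contributions of this paper are the following.
\begin{enumerate}
\item For every non-additive risk measure, every estimator has worst-case error $\Omega(N^{-1/4})$ on networks with $O(\log N)$ edges (Theorem~\ref{th:lower}). No continuity, convexity, or monotonicity of the risk measure is assumed.
\item If the empirical risk concentrates, the optimal exponent is $1/2$ in the additive case and $1/4$ otherwise (Theorem~\ref{th:dichotomy}). Among coherent risk measures of this kind, only the expectation has exponent $1/2$.
\item For the CVaR we obtain the sharp dependence on $\alpha$, with a single origin-destination pair. Paths of three edges produce the slow rate, paths of two edges do not, and the slow rate lasts until $N$ is exponential in the number of edges (Theorem~\ref{th:cvar}).
\item An exponentially weak dependence of one delay on the flow produces a worst-case error that no number of samples removes (Theorem~\ref{th:floor}).
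\end{enumerate}
The lower bounds are the main results. The matching upper bounds follow from standard perturbation arguments.

\smallskip\noindent
\textbf{Notation:} We write $\norm{\cdot}$, $\norm{\cdot}_1$, and $\norm{\cdot}_\infty$ for the Euclidean, sum, and maximum norms, $[x]_+$ for $\max\{x,0\}$, and $\mathbf 1[\cdot]$ for an indicator. The Euclidean distance to a set is $\dist$, and the total variation distance is $\TV$. The letters $c$ and $C$ without subscripts denote positive absolute constants that may change between occurrences.

\section{Preliminaries}\label{sec:prelims}

This section fixes the risk measures, the games, and the statistical criterion.

\subsection{Risk Measures}

A \emph{risk measure} $R$ assigns a real number to the law of each bounded random variable, with $R[0]=0$ and $R[Z+t]=R[Z]+t$ for $t\in\real$. It is \emph{additive} if $R[Y+Z]=R[Y]+R[Z]$ for all independent bounded $Y$ and $Z$. The expectation, mean-variance, and entropic risk measures are additive. The value-at-risk and mean-standard deviation risk measures are not.

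Let $\Rhat^N[Z]$ be the value of $R$ at the empirical law of $N$ independent copies of $Z$. We call $R$ \emph{regular} if for each $L>0$ there is $\sigma(L)<\infty$ such that
\begin{align}\label{eq:regular}
\Eb\exp\Bigl(N\bigl(\Rhat^N[Z]-R[Z]\bigr)^2/\sigma(L)^2\Bigr)\le 3
\end{align}
for all $N$ and all $Z$ with $\abs{Z}\le L$. By the Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Massart}, this holds whenever $R$ is Lipschitz in the Kolmogorov distance on each bounded interval. The mean-standard deviation risk measure is regular by~\cite[Theorem 10]{MP}.

For $\alpha\in(0,1)$, the CVaR is
\begin{align*}
\CVaR_\alpha[Z]=\inf_{t\in\real}\Bigl\{t+\frac1\alpha\Eb[Z-t]_+\Bigr\}.
\end{align*}
It is the average of the upper $\alpha$-fraction of the quantiles of $Z$, and the infimum is attained at any $(1-\alpha)$-quantile~\cite[Chapter 6]{SDR}. Hence
\begin{align}
\alpha\CVaR_\alpha[Z]&=\Eb Z+(1-\alpha)\CVaR_{1-\alpha}[-Z],\label{eq:reflect}\\
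\alpha\CVaR_\alpha[Z]&=\Eb[Z]_+\quad\text{if }\ \Pb(Z>0)\le\alpha\le\Pb(Z\ge0).\label{eq:zero}
\end{align}
The CVaR is regular with $\sigma(L)^2=32L^2/\alpha$, by Lemma~\ref{le:conc} in the appendix. It is not additive. Indeed, let $Y=1$ with probability $\alpha$ and, independently, $Z=-1$ with probability $1-\alpha$, both being zero otherwise. By~\eqref{eq:zero}, the CVaRs of $Y$, $Z$, and $Y+Z$ are $1$, $0$, and $\alpha$.

\subsection{Routing Games and Estimators}

Fix $R$ and a bound $B>0$. A \emph{game} consists of the following data.
\begin{enumerate}
\item A directed graph, possibly with parallel edges, and a set $\WW$ of origin-destination (OD) pairs with demands $d_w\ge0$ that sum to one.
\item Continuous functions $c_e:[0,1]\to\real$ with $c_e(s)-c_e(s')\ge s-s'$ for $s\ge s'$.
\item Independent delays $u_e$ with values in $[-B,B]$.
\end{enumerate}
The set $\PP_w$ consists of \emph{all} simple paths joining the pair $w$. We put $\PP=\bigcup_w\PP_w$ and
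\begin{align*}
\HH=\Bigl\{h\in\real^{\PP}_{\ge0}\ \Big|\ \sum_{p\in\PP_w}h_p=d_w\text{ for all }w\in\WW\Bigr\}.
\end{align*}
A flow solves~\eqref{eq:vi} exactly when each OD pair uses only paths of least cost. Solutions exist whenever $G$ is continuous~\cite[Corollary 2.2.5]{FP}. By Lemma~\ref{le:sens} below, they all induce the same edge flow $\ell^*$.

An \emph{estimator} receives the graph, the demands, the functions $c_e$, and $N$ independent samples of the whole vector $u$. It returns a vector $\lhat$, may be randomized, and has no computational restriction. The \emph{minimax error} is
\begin{align*}
\MM_N(m,K):=\inf_{\text{estimators}}\ \sup_{\text{games}}\ \Eb\norm{\lhat-\ell^*},
\end{align*}
where the games have at most $m$ edges and every path in $\PP$ has at most $K$ edges. Note that $\abs{\PP}\le(m+1)^K$. We write $\MM^1_N(m,K)$ when the games are restricted to one OD pair.

\subsection{Two-point Bound}

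Suppose that two games differ only in their delay distributions. Let $P_0,P_1$ be the laws of the $N$ samples, and let $L_0,L_1$ be the sets of equilibrium edge flows. If these sets are at distance at least $\Delta$, then every estimator satisfies Le Cam's inequality~\cite[Chapter 2]{Tsybakov}
\begin{align}\label{eq:lecam}
\max_{i\in\{0,1\}}\Eb_{P_i}\dist(\lhat,L_i)\ge\frac\Delta2\bigl(1-\TV(P_0,P_1)\bigr).
\end{align}
To see this, integrate $\dist(\lhat,L_0)+\dist(\lhat,L_1)\ge\Delta$ against $\min\{P_0,P_1\}$.

\section{Sample Average Approximation of $\VI(\HH,G)$}\label{sec:upper}

The SAA estimator replaces $r_p$ in~\eqref{eq:G} by $\rhat_p=\Rhat^N[\sum_{e\in p}u_e]$ and returns the resulting equilibrium edge flow. To analyze it, we separate the part of $\rhat-r$ that is a sum over edges from the remainder. The first estimate below is the usual consequence of strong monotonicity~\cite{DN,BS}. The second uses the proximity technique of~\cite{CGST}. Let $\sd(Q)\ge1$ be the largest absolute value of a minor of $Q$.

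\begin{lemma}\longthmtitle{Sensitivity of edge flows}\label{le:sens}
Let $h$ and $\hhat$ be equilibria for the path offsets $r$ and $\rhat=r+Q^\top b+\eta$, respectively, in a network with $m$ edges. Then $\Delta:=\norm{Q\hhat-Qh}$ satisfies
\begin{align}\label{eq:holder}
\Delta\le\norm b+\sqrt{2\norm\eta_\infty}.
\end{align}
If there is only one OD pair, then also
\begin{align}\label{eq:lip}
\Delta\le\norm b+m^{3/2}\sd(Q)\norm\eta_\infty.
\end{align}
\end{lemma}
\begin{proof}
Let $z$ satisfy $h+z\in\HH$, $\hhat-z\in\HH$, and $Qz=Q(\hhat-h)$. Test the two variational inequalities at $h+z$ and $\hhat-z$, respectively, and add them. The slope condition on $c_e$ gives
\begin{align}\label{eq:basic}
\Delta^2\le z^\top(r-\rhat)\le\norm b\Delta+\norm\eta_\infty\norm z_1.
\end{align}
The choice $z=\hhat-h$ has $\norm z_1\le2$, which proves~\eqref{eq:holder}.

For~\eqref{eq:lip}, recall that every vector of a subspace is a sum of support-minimal vectors of that subspace whose nonzero entries agree with it in sign~\cite{Rock}. Apply this in the kernel of $[Q,\,-I]$ to write
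\begin{align*}
\bigl(\hhat-h,\,Q(\hhat-h)\bigr)=\sum_t(z^t,Qz^t).
\end{align*}
Each term has at most $m+1$ nonzero entries. By Cramer's rule it is proportional to an integer vector with entries bounded by $\sd(Q)$. Thus $\norm{z^t}_1\le m\sd(Q)\norm{Qz^t}_1$ whenever $Qz^t\ne0$.

Let $z$ be the sum of the $z^t$ with $Qz^t\neq 0$. Then $Qz=Q(\hhat-h)$, and the agreement of signs gives $h+z\ge0$, $\hhat-z\ge0$, and
\begin{align*}
\norm z_1\le m\sd(Q)\norm{Qz}_1\le m^{3/2}\sd(Q)\Delta.
\end{align*}
Summing $Qz$ over the edges leaving the origin shows that $\sum_pz_p=0$. Hence $z$ is admissible in~\eqref{eq:basic}, and~\eqref{eq:lip} follows. \qed
\end{proof}

\begin{proposition}\longthmtitle{Upper bounds}\label{pr:upper}
Let $R$ be regular. In any game with at most $m$ edges and paths of at most $K$ edges, the SAA estimator satisfies
\begin{align}\label{eq:upper}
\Eb\norm{\lhat-\ell^*}\le\Bigl(\frac{4\sigma(KB)^2\log(3\abs\PP)}{N}\Bigr)^{1/4}.
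\end{align}
If $R$ is also additive, the estimator that uses $\rhat_p=\sum_{e\in p}\Rhat^N[u_e]$ satisfies
\begin{align}\label{eq:upper-add}
\Eb\norm{\lhat-\ell^*}\le\sigma(B)\sqrt{m\log(3)/N}.
\end{align}
\end{proposition}
\begin{proof}
Bound the exponential of a maximum by the sum of the exponentials. Then~\eqref{eq:regular} and Jensen's inequality give
\begin{align}\label{eq:max}
\Eb\norm{\rhat-r}_\infty^2\le\sigma(KB)^2\log(3\abs\PP)/N.
\end{align}
Now~\eqref{eq:holder} with $b=0$ yields~\eqref{eq:upper}. In the additive case, use~\eqref{eq:holder} with $\eta=0$ and $b_e=\Rhat^N[u_e]-R[u_e]$, for which $\Eb b_e^2\le\sigma(B)^2\log(3)/N$. \qed
\end{proof}

\section{Non-additive Risk Measures}\label{sec:lower}

We now show that the exponent in~\eqref{eq:upper} cannot be improved. The plan is to build a network with $O(n)$ edges in which changing one path risk by about $4^{-n}$ moves the edge flows by about $2^{-n}$.

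\subsection{A Doubling System}

Fix $n\ge2$. We use $3n+5$ variables of three types, collected in a vector $\xi$:
\begin{align*}
x_0,\dots,x_n;\qquad y_0,\dots,y_n,y_*;\qquad z_0,\dots,z_n,z_*.
\end{align*}
Let $\TT$ consist of the $3n+3$ triples
\begin{gather*}
(0,0,0),\quad(0,*,0),\quad(n,*,*),\quad(1,n,*),\\
(l,0,l)\text{ and }(0,l,l)\text{ for }1\le l\le n,\qquad(l,l,l+1)\text{ for }1\le l<n.
\end{gather*}
For $s\in\real^\TT$, consider the equations
\begin{align}\label{eq:system}
x_i+y_j+z_k=s_{ijk},\qquad(i,j,k)\in\TT.
\end{align}
Every variable other than $x_0$ and $y_0$ occurs in at most three equations. The variable $z_*$ occurs in exactly two.

\begin{lemma}\longthmtitle{Solutions of the doubling system}\label{le:double}
For every $s$, the system~\eqref{eq:system} has exactly one solution with $x_0=y_0=0$, and this solution satisfies $\norm\xi\le14\cdot2^n\norm s_\infty$. If $s$ is the indicator of $(1,n,*)$, then every solution satisfies $y_n-y_0=2^{n-1}$.
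\end{lemma}
\begin{proof}
When $x_0=y_0=0$, the system is equivalent to
\begin{gather*}
z_0=s_{000},\qquad y_*=s_{0*0}-s_{000},\qquad z_*=s_{n**}-x_n-y_*,\\
z_l=s_{0ll}-y_l,\qquad x_l=y_l+s_{l0l}-s_{0ll}\qquad(1\le l\le n),\\
y_{l+1}=2y_l+s_{l0l}-s_{0ll}+s_{0,l+1,l+1}-s_{l,l,l+1}\qquad(1\le l<n),\\
x_1=s_{1n*}-s_{n**}+s_{n0n}-s_{0nn}+s_{0*0}-s_{000}.
\end{gather*}
The last line determines $x_1$, hence $y_1$, and then all other variables. For $\norm s_\infty\le1$ we get $\abs{y_1}\le8$ and, by induction, $\abs{y_l}\le6\cdot2^l-4$ for $1\le l\le n$. Consequently $\abs{x_l},\abs{z_l}\le6\cdot2^l-2$ and $\abs{z_*}\le6\cdot2^n+1$. Thus
\begin{align*}
\norm\xi^2\le144\cdot4^n+(6\cdot2^n+1)^2+5\le196\cdot4^n.
\end{align*}
For the indicator of $(1,n,*)$, the formulas give $y_1=1$ and $y_{l+1}=2y_l$. An arbitrary solution reduces to this one by subtracting $x_0$ from all $x_i$, subtracting $y_0$ from all $y_j$, and adding $x_0+y_0$ to all $z_k$. \qed
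\end{proof}

\subsection{A Network with Three Hubs}

Take hubs $H_1,H_2,H_3$, with indices read modulo three. For each triple $\omega\in\TT$, add an origin $O_\omega$ and a node $V_\omega$, an \emph{access edge} $O_\omega\to V_\omega$, and edges from $V_\omega$ to all three hubs. For each variable of type $a\in\{1,2,3\}$, add a destination with incoming edges from $H_a$ and $H_{a+1}$. The graph has $18n+22$ edges.

The OD pairs are indexed by $\WW=\TT\times\{1,2,3\}$. The pair $(\omega,a)$ travels from $O_\omega$ to the destination of the variable $\omega_a$ of type $a$ in $\omega$. It has exactly two paths, each with three edges. The \emph{first} passes through $H_a$ and the \emph{second} through $H_{a+1}$.

Let $A$ be the matrix whose column $w$ is the incidence vector of the first path of $w$ minus that of the second. Let $\mathbf e\in\real^\WW$ be the unit vector of the pair $((1,n,*),3)$.

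\begin{lemma}\longthmtitle{Amplification in the hub network}\label{le:hub}
There is $f^\circ\in\real^\WW$ such that $A^\top Af^\circ=-\mathbf e$, $\norm{Af^\circ}\ge2^{n-2}$, and $\norm{f^\circ}_1\le8100\cdot4^n$.
\end{lemma}
\begin{proof}
Given an edge vector $b$, assign to each variable of type $a$ the value of $b$ on the edge from $H_a$ to its destination, minus the value on the edge from $H_{a+1}$. Call this assignment $\xi(b)$. Then
\begin{align}\label{eq:AT}
(A^\top b)_{\omega,a}=b(V_\omega,H_a)-b(V_\omega,H_{a+1})+\xi(b)_{\omega_a}.
\end{align}
Summing over $a$ shows that $\xi(b)$ solves~\eqref{eq:system} with $s_\omega=\sum_a(A^\top b)_{\omega,a}$.

We claim that every $g\in[-1,1]^\WW$ equals $A^\top b$ for some $b$ with $\norm b\le90\cdot2^n$. Let $\xi$ be the solution from Lemma~\ref{le:double} for $s_\omega=\sum_ag_{\omega,a}$, so that $\norm\xi\le42\cdot2^n$. Put $g'_{\omega,a}=g_{\omega,a}-\xi_{\omega_a}$. Then $\sum_ag'_{\omega,a}=0$ and
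\begin{align*}
\norm{g'}\le\sqrt{9n+9}+\sqrt3\,\norm\xi\le75\cdot2^n.
\end{align*}
For each variable of type $a$, let $b$ take its value in $\xi$ on the edge from $H_a$ to its destination. Set $b(V_\omega,H_1)=g'_{\omega,1}$ and $b(V_\omega,H_3)=-g'_{\omega,2}$, and let $b$ vanish elsewhere. By~\eqref{eq:AT} we have $A^\top b=g$. Also $\norm b^2\le(42^2+75^2)4^n$, which proves the claim.

Taking $g$ to be the sign vector of $f$, we obtain
\begin{align}\label{eq:l1}
\norm f_1=b^\top Af\le90\cdot2^n\norm{Af}\quad\text{for all }f\in\real^\WW.
\end{align}
In particular, $A^\top A$ is invertible. Put $f^\circ=-(A^\top A)^{-1}\mathbf e$ and $v=Af^\circ$. Since $\norm v^2=-\mathbf e^\top f^\circ\le\norm{f^\circ}_1$, inequality~\eqref{eq:l1} gives first $\norm v\le90\cdot2^n$ and then the bound on $\norm{f^\circ}_1$.

Finally, $\xi(-v)$ solves~\eqref{eq:system} for the indicator of $(1,n,*)$. Its difference $y_n-y_0=2^{n-1}$ is a signed sum of four distinct entries of $v$. Hence $2\norm v\ge2^{n-1}$. \qed
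\end{proof}

The main lower bound follows by placing random delays on three edges of this network.

\begin{theorem}\longthmtitle{Lower bound for every non-additive risk measure}\label{th:lower}
Let $R$ be any risk measure, let $Y,Z$ be independent with values in $[-B,B]$, and suppose that
\begin{align*}
D:=\bigl|R[Y+Z]-R[Y]-R[Z]\bigr|>0.
\end{align*}
Then, for all $m\ge58$ and $N\ge1$,
\begin{align*}
\MM_N(m,3)\ge c\min\Bigl\{1,\ \Bigl(\frac{D^2}{N}\Bigr)^{1/4},\ \frac{2^{m/18}D}{\sqrt N}\Bigr\}.
\end{align*}
The bound is witnessed by two games with affine costs of slope one that differ only in the delay distribution of one edge.
\end{theorem}
\begin{proof}
\emph{Step 1: two distributions that are hard to distinguish.} Let $Y_q$ be the product of $Y$ and an independent Bernoulli variable with mean $q$. Define
\begin{align*}
\Psi(q):=R[Y_q+Z]-R[Y_q],
\end{align*}
so that $\abs{\Psi(1)-\Psi(0)}=D$. In the spirit of~\cite{DL}, we cut $[0,1]$ into steps of equal Hellinger length. Put $J=\lceil4\sqrt N\rceil$ and consider the points $\sin^2(j\pi/(2J))$ for $0\le j\le J$. Some two consecutive points $q',q''$ satisfy
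\begin{align}\label{eq:step}
\abs{\Psi(q'')-\Psi(q')}\ge D/J\ge D/(5\sqrt N).
\end{align}
The corresponding Bernoulli laws have Hellinger affinity $\cos(\pi/(2J))$. The total variation distance between their $N$-fold products is therefore at most
\begin{align*}
\bigl(1-\cos^{2N}(\pi/(2J))\bigr)^{1/2}\le\frac{\pi\sqrt N}{2J}<\frac12.
\end{align*}
By data processing, the same bound holds for $N$ samples of $Y_{q'}$ and $Y_{q''}$.

\emph{Step 2: the games.} Take the hub network with $n\ge2$ and $18n+22\le m$. Set $d_w=\abs{f^\circ_w}/\norm{f^\circ}_1$. A feasible flow sends $d_w/2+f_w$ along the first path of $w$ and $d_w/2-f_w$ along the second, where $\abs{f_w}\le d_w/2$. Its edge flow is $\ell^0+Af$, where $\ell^0$ corresponds to $f=0$.

Put the delay $Z$ on the edge $e_*$ from $H_3$ to the destination of $z_*$. Put independent delays with the laws of $Y_{q'}$ and $Y_q$ on the access edges of $(n,*,*)$ and $(1,n,*)$, respectively. All other delays are zero. The two games correspond to $q=q'$ and $q=q''$. In both,
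\begin{align*}
c_e(s)=s-\ell^0_e-\Psi(q')\mathbf 1[e=e_*]+T,
\end{align*}
where the constant $T$ is large enough to make all realized costs nonnegative.

\emph{Step 3: the equilibria.} Only the first paths of $((n,*,*),3)$ and $((1,n,*),3)$ contain $e_*$. For these two pairs, the risk of the first path exceeds that of the second by $\Psi(q')$ and $\Psi(q)$, respectively. For every other pair the two risks are equal. The vector of cost differences between first and second paths is thus
\begin{align*}
A^\top Af+\theta\mathbf e,\qquad\theta:=\Psi(q)-\Psi(q').
\end{align*}
Hence the equilibria are the minimizers $f(\theta)$ of $\frac12\norm{Af}^2+\theta\,\mathbf e^\top f$ over the box $\abs{f_w}\le d_w/2$.

For $\abs\theta\le4^{-n}/16200$, Lemma~\ref{le:hub} shows that the unconstrained minimizer $\theta f^\circ$ lies in the box. Moreover, $\norm{Af(\theta)}$ is nondecreasing as $\theta$ moves away from zero. Indeed, let $0<\theta_1<\theta_2$. Adding the two optimality inequalities gives $\mathbf e^\top f(\theta_2)\le\mathbf e^\top f(\theta_1)$, and optimality at $\theta_1$ then gives $\norm{Af(\theta_1)}\le\norm{Af(\theta_2)}$. Negative values are symmetric.

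By~\eqref{eq:step}, the equilibrium edge flows of the two games are therefore at distance at least
\begin{align*}
2^{n-2}\min\Bigl\{\frac{D}{5\sqrt N},\ \frac{4^{-n}}{16200}\Bigr\}.
\end{align*}
Inequality~\eqref{eq:lecam} yields $\MM_N(m,3)\ge c\min\{2^nD/\sqrt N,\,2^{-n}\}$. To finish, choose the integer $n\in[2,(m-22)/18]$ closest to $\frac12\log_2(\sqrt N/D)$. \qed
\end{proof}

\subsection{The Dichotomy}

For fixed $R$, $B$, and $K$, the \emph{optimal exponent} is the supremum of all $\beta$ for which $N^\beta\MM_N(m,K)$ is bounded by a polynomial in $m$, uniformly in $N$.

\begin{theorem}\longthmtitle{Additivity determines the optimal exponent}\label{th:dichotomy}
Let $R$ be regular and $K\ge3$.
\begin{enumerate}
\item If $R$ is additive, the optimal exponent is $1/2$ for every $B$.
\item If $R$ is not additive, the optimal exponent is $1/4$ for every sufficiently large $B$, and SAA attains it. For positively homogeneous $R$, this holds for every $B$.
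\item If $R$ is monotone and positively homogeneous, in particular if it is coherent, then it is additive only if it is the expectation.
\end{enumerate}
\end{theorem}
\begin{proof}
For (ii), let $B$ be large enough for a pair $Y,Z$ with $D>0$ to exist. Under positive homogeneity, such a pair can be rescaled to any $B$. With $m=58+5\lceil\log_2N\rceil$, Theorem~\ref{th:lower} bounds $N^{1/4}\MM_N(m,K)$ away from zero. This excludes every $\beta>1/4$, and~\eqref{eq:upper} gives $\beta=1/4$.

For (i), the upper bound is~\eqref{eq:upper-add}. For the converse, repeat Step 1 above with $Y\equiv B$ and with $R[Y_q]$ in place of $\Psi(q)$. This gives $q',q''$ with $\abs{R[Y_{q''}]-R[Y_{q'}]}\ge B/(5\sqrt N)$. Take two parallel edges with $c_e(s)=s$. Put the delay $Y_{q'}$ on one, and $Y_{q'}$ or $Y_{q''}$ on the other. The two equilibria differ by at least $\frac12\min\{1,B/(5\sqrt N)\}$, and~\eqref{eq:lecam} excludes $\beta>1/2$.

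For (iii), let $\abs Z\le L$ and let $\bar Z_j$ be the average of $j$ independent copies of $Z$. Additivity and homogeneity give $R[\bar Z_j]=R[Z]$. Fix $N$ and $\epsilon>0$. For large $j$, with probability at least $3/4$, all $N$ samples of $\bar Z_j$ lie within $\epsilon$ of $\Eb Z$. By monotonicity, so does $\Rhat^N[\bar Z_j]$. By~\eqref{eq:regular}, with probability at least $1-3e^{-4}$ this estimate is within $2\sigma(L)/\sqrt N$ of $R[Z]$. The two events intersect, so $\abs{R[Z]-\Eb Z}\le\epsilon+2\sigma(L)/\sqrt N$. Let $\epsilon\to0$ and $N\to\infty$. \qed
\end{proof}

\begin{remark}\longthmtitle{Sample guarantees}
Fix a regular $R$ and $K\geq 3$, take $B$ as in Theorem~\ref{th:dichotomy}, and let $m=\lceil18\log_2(1/\epsilon)\rceil$ with $\epsilon$ small. If $R$ is additive, $O(\epsilon^{-2}\log(1/\epsilon))$ samples give error $\epsilon$. Otherwise $\Omega(\epsilon^{-4})$ samples are necessary and $O(\epsilon^{-4}\log\log(1/\epsilon))$ suffice. In the terminology of~\cite{C22}, inequality~\eqref{eq:holder} supplies the modulus $\delta(\epsilon)=\epsilon^2/2$ for edge flows, and its order cannot be improved on these networks. These are worst-case statements, and the hard game depends on the target accuracy. \oprocend
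\end{remark}

\section{Application: CVaR-based Wardrop Equilibrium}\label{sec:cvar}

The hub network uses many OD pairs to enforce the equations~\eqref{eq:system}. For the CVaR, independent delays can enforce them with a single pair. Throughout this section $R=\CVaR_\alpha$ and $B=1$. We put
\begin{align*}
\tau:=\min\{\alpha,1-\alpha\},\qquad\nu:=\Bigl(\frac{\tau}{\alpha^2N}\Bigr)^{1/2},
\end{align*}
so that $\nu^2$ is within a factor of two of $(1-\alpha)/(\alpha N)$. Let $n_\alpha$ be the least integer $n\ge6$ with
\begin{align}\label{eq:nalpha}
2^{-n}\le2^{-22}\tau^2(n+2)^{-4}.
\end{align}
Then $n_\alpha=O(\log(1/\tau))$, and~\eqref{eq:nalpha} holds for all $n\ge n_\alpha$.

The network has four nodes joined in series by three bundles of parallel edges. The edges of the three bundles correspond to the variables $x_i$, $y_j$, and $z_k$, respectively. There are $3n+5$ edges, and every triple $(i,j,k)$ is a path.

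\subsection{Prescribing the Path Risks}

We first choose delays that penalize all paths outside $\TT$. Put $q_0=\tau/8$, $\zeta_0=1/8$, and
\begin{align*}
\phi(s):=\frac{7s}8+\frac{s^2}{16},\qquad\Gamma(s):=\phi(s)+\frac{\tau s}{256}.
\end{align*}
Note that $\Gamma(0)=0$ and $7/8\le\Gamma'\le1$ on $[0,1/2]$.

\begin{lemma}\longthmtitle{Independent delays that select $\TT$}\label{le:delays}
Let $n\ge n_\alpha$, $\abs{q-q_0}\le\tau/16$, and $\abs{\zeta-\zeta_0}\le1/16$, with $\zeta=\zeta_0$ if $\alpha>1/2$. There are independent delays in $[-1,1]$ whose path risks are
\begin{align}\label{eq:risks}
r=Q^\top b^0+V+\theta\chi,\qquad\theta=\frac{q\Gamma(\zeta)-q_0\Gamma(\zeta_0)}{4\alpha}.
\end{align}
Here $V_p=0$ for $p\in\TT$, $V_p\ge2^{-n}$ for $p\notin\TT$, and
\begin{align*}
\chi_{ijk}=\mathbf 1[i=n]\bigl(\gamma+\mathbf 1[j=*]\bigr)
\end{align*}
for some $\gamma\in[-3,3]$. None of $b^0$, $V$, $\gamma$ depends on $(q,\zeta)$. These parameters enter only the delay of edge $x_n$, through an atom of mass $q$ and magnitude $\zeta$ whose mass is taken from the atom at zero.
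\end{lemma}
\begin{proof}
Identify $*$ with $n+1$. Put $\lambda=1/(8(n+2)^2)$ and
\begin{align*}
a_i=\tfrac38+i(n+2)\lambda,\qquad a'_j=\tfrac14+j\lambda.
\end{align*}
The sums $a_i+a'_j$ lie in $[5/8,3/4]$ and are at least $\lambda$ apart. The numbers $a_i$, $a'_j$, $\zeta$, and $\zeta+a'_j$ are at most $1/2$.

\emph{First bundle.} Let $X_i$ equal $a_i$ with probability $\tau/(32\Gamma(a_i))$. For $i<n$ it equals $\zeta_0$ with probability $q_0$, and for $i=n$ it equals $\zeta$ with probability $q$. Otherwise it is zero.

\emph{Second bundle.} Let $\bar Y_j$ equal $a'_j$ with probability $\tau/(32a'_j)$ and zero otherwise. Let $Y_j$ equal $\bar Y_j$ with probability $\pi_j$ and $-1$ otherwise, where $\pi_*=1$ and $\pi_j=3/4$ for $j\ne*$. Both $\Pb(X_i=a_i)$ and $\Pb(\bar Y_j=a'_j)$ lie in $[\tau/16,\tau/8]$.

\emph{Third bundle.} Let $\psi(s)=(\lambda^2/160)\cos^2(\pi s/\lambda)$ for $\abs s\le\lambda/2$, and $\psi(s)=0$ elsewhere. Then $\psi'$ is Lipschitz and $\abs{\psi''}\le1/8$ almost everywhere. Define
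\begin{align*}
\phi_k(s)=\phi(s)+\sum_{(i,j):\,(i,j,k)\notin\TT}\psi(s-a_i-a'_j).
\end{align*}
The bumps do not overlap, so $\phi_k''\ge0$. Also $\phi_k'(0)=7/8$ and $\phi_k'(1)=1$. Let $-Z_k$ have mass $7/8$ at zero and density $\phi_k''$ on $[0,1]$. Then $\Eb[s+Z_k]_+$ equals $\phi_k(s)$ for $s\in[0,1]$ and zero for $s\le0$.

Take all these variables independent, and let $U=X_i+Y_j+Z_k$. We have $\Pb(U>0)\le7\tau/16$ and $\Pb(U<0)\le3/8$. Hence~\eqref{eq:zero} gives $\tau\CVaR_\tau[U]=\Eb[U]_+$.

Since $\Eb\bar Y_j=\tau/32$, we have $\Eb[\phi(s+\bar Y_j)-\phi(\bar Y_j)]=\Gamma(s)$ for every $j$. The only value of $X_i+\bar Y_j$ that can meet a bump is $a_i+a'_j$. Therefore
\begin{align*}
\Eb[U]_+&=\pi_j\,\Eb\phi_k(X_i+\bar Y_j)=\pi_j\bigl(\Eb\phi(\bar Y_j)+\Eb\Gamma(X_i)\bigr)+\alpha V_{ijk},\\
V_{ijk}&:=\frac{\pi_j\lambda^2}{160\alpha}\,\Pb(X_i=a_i)\,\Pb(\bar Y_j=a'_j)\,\mathbf 1[(i,j,k)\notin\TT].
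\end{align*}
Outside $\TT$ we get $V_{ijk}\ge2^{-22}\tau^2(n+2)^{-4}\ge2^{-n}$. Furthermore,
\begin{align*}
\Eb\Gamma(X_i)=\frac\tau{32}+q_0\Gamma(\zeta_0)+4\alpha\theta\,\mathbf 1[i=n],\qquad4\pi_j=3+\mathbf 1[j=*].
\end{align*}
Thus $\Eb[U]_+/\alpha$ has the form~\eqref{eq:risks} with $\gamma=3$ and with $b^0$ supported on the second bundle. For $\alpha\le1/2$, the delays $X_i,Y_j,Z_k$ prove the lemma.

For $\alpha>1/2$, use the delays $-X_i,-Y_j,-Z_k$. By~\eqref{eq:reflect},
\begin{align*}
\CVaR_\alpha[-U]=\bigl(\Eb[U]_+-\Eb U\bigr)/\alpha.
\end{align*}
The term $\Eb U/\alpha$ is a sum over edges. It depends on $q$ only through the summand $\mathbf 1[i=n](q-q_0)\zeta_0/\alpha$. So~\eqref{eq:risks} holds with a different $b^0$ and with $\gamma=3-4\zeta_0/\Gamma(\zeta_0)\in[-2,-1]$. \qed
\end{proof}

The equilibrium for these risks can be written down exactly.

\begin{lemma}\longthmtitle{Equilibrium of the three-bundle game}\label{le:bundle}
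Let $n\ge n_\alpha$ and $\theta_n:=4^{-n}/28$. There are affine costs of slope one, a flow $h^0$, and a path vector $f$ such that, for $\abs\theta\le\theta_n$, the game with path risks~\eqref{eq:risks} has the unique equilibrium $h^0+\theta f$. The entry $\mu$ of $v:=Qf$ at the edge $x_n$ satisfies $\mu\ge2^{n-2}$.
\end{lemma}
\begin{proof}
Direct substitution shows that~\eqref{eq:system} with $s=\chi$ is solved by the vector $\xi$ with
\begin{gather*}
x_0=y_0=z_0=y_*=0,\qquad x_n=\gamma-2^{n-1},\qquad z_*=2^{n-1}+1,\\
x_l=-2^{l-1}\ \ (1\le l<n),\qquad z_l=-y_l=2^{l-1}\ \ (1\le l\le n).
\end{gather*}
We have $\norm\xi_\infty\le2^n$ and $\norm\xi\le2^{n+1}$. Let $v_e$ be the average of $\xi$ over the bundle of $e$, minus $\xi_e$. Then $v$ sums to zero on each bundle and $\norm v\le2^{n+1}$. Since $n\ge6$, its entry at $x_n$ is
\begin{align*}
\mu=2^{n-1}-\frac{2^n-1+\gamma n}{n+1}\ge2^{n-2}.
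\end{align*}

By Lemma~\ref{le:double}, the $3n+3$ columns of $Q$ indexed by $\TT$ are linearly independent. They lie in the space of edge vectors with three equal bundle sums, which has dimension $3n+3$. Hence $v=Qf$ for some $f$ supported on $\TT$, and $\sum_pf_p=0$. Applying Lemma~\ref{le:double} to the sign vector of $f$ gives
\begin{align*}
\norm f_1\le14\cdot2^n\norm v\le1/\theta_n.
\end{align*}
Set $h^0_p=\abs{f_p}/\norm f_1$. Then $h^0+\theta f\in\HH$ for $\abs\theta\le\theta_n$.

Let $c_e(s)=s-(Qh^0)_e-b^0_e+T$, with $T$ large enough to make all realized costs nonnegative. Let $\Sigma$ be the sum of the three bundle averages of $\xi$. Then
\begin{align}\label{eq:eqcost}
G_p(h^0+\theta f)=3T+\theta\Sigma+V_p+\theta\bigl(\chi_p-(Q^\top\xi)_p\bigr).
\end{align}
The last two terms vanish on $\TT$. Outside $\TT$ their sum is at least $2^{-n}-\theta_n(4+3\cdot2^n)>0$. Thus $h^0+\theta f$ is an equilibrium.

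Any other equilibrium has the same edge flow, hence the same path costs, and so is supported on $\TT$. Linear independence of these columns gives uniqueness. \qed
\end{proof}

\subsection{Minimax Error}

\begin{theorem}\longthmtitle{Optimal rate for the CVaR with one OD pair}\label{th:cvar}
Let $\alpha\in(0,1)$ and $m\ge2$.
\begin{enumerate}
\item If $m\ge3n_\alpha+5$ and $\nu\le4^{-n_\alpha}$, then
\begin{align*}
\MM^1_N(m,3)\ge c\min\bigl\{\nu^{1/2},\ 2^{m/3}\nu\bigr\}.
\end{align*}
\item For all $N$,
\begin{align*}
\MM^1_N(m,3)\le C\min\bigl\{\nu^{1/2}(\log m)^{1/4},\ 2^m\nu\bigr\}+2\sqrt{m/N}\;\mathbf 1[\alpha>1/2].
\end{align*}
\item For all $N$, $\ \MM^1_N(m,2)\le Cm^{3/2}\sqrt{\log(m)/(\alpha N)}$.
\end{enumerate}
SAA attains both upper bounds.
\end{theorem}
\begin{proof}
For (i), let $n=\min\{\lfloor\log_2\nu^{-1/2}\rfloor,\lfloor(m-5)/3\rfloor\}\ge n_\alpha$ and $\zeta=\zeta_0$. Compare the games of Lemma~\ref{le:bundle} with $\theta=0$ and $\theta=\nu/200\le\theta_n$. Since $\Gamma(\zeta_0)\ge1/10$, the second has
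\begin{align*}
0\le q-q_0=\frac{4\alpha\theta}{\Gamma(\zeta_0)}\le\frac{\alpha\nu}{5}=\frac15\sqrt{\frac\tau N}.
\end{align*}
By~\eqref{eq:nalpha} this is at most $\tau/16$, so Lemma~\ref{le:delays} applies.

One sample of either game can be generated from a Bernoulli variable indicating the atom of magnitude $\zeta$, conditional on $X_n\ne a_n$. Since $\Pb(X_n=0)\ge3/4$ at $q=q_0$, the chi-square divergence between single samples is at most
\begin{align*}
(q-q_0)^2\Bigl(\frac1{q_0}+\frac43\Bigr)\le\frac{9(q-q_0)^2}{\tau}.
\end{align*}
The Kullback--Leibler divergence between $N$ samples is therefore at most $9/25$, and Pinsker's inequality gives $\TV\le1/2$. The two equilibrium edge flows differ by at least $2^{n-2}\nu/200$. Now~\eqref{eq:lecam} proves (i).

For the upper bounds, write the SAA error as $\rhat-r=Q^\top b+\eta$. If $\alpha\le1/2$, take $b=0$. If $\alpha>1/2$, apply~\eqref{eq:reflect} to both the true and the empirical law. Then $b_e$ is $1/\alpha$ times the error of the sample mean of $u_e$, and $\eta_p$ is $\tau/\alpha$ times the error of an empirical $\CVaR_\tau$. In both cases, Lemma~\ref{le:conc} and~\eqref{eq:max} give, for $K\le3$,
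\begin{align*}
\Eb\norm b\le2\sqrt{m/N}\;\mathbf 1[\alpha>1/2],\qquad\Eb\norm\eta_\infty^2\le C\nu^2\log m.
\end{align*}
Hadamard's inequality gives $\sd(Q)\le3^{m/2}$. Since $m^{3/2}3^{m/2}\sqrt{\log m}\le C2^m$, the two parts of Lemma~\ref{le:sens} prove (ii).

If $K=2$, split the rows of $Q$ into the edges leaving the origin and the rest. Each column has at most one nonzero entry in each class, so $Q$ is totally unimodular. Then~\eqref{eq:lip} and $\nu\le(\alpha N)^{-1/2}$ prove (iii). \qed
\end{proof}

In particular, fix $\alpha$ and let $m=\lceil3\log_2(1/\epsilon)\rceil$. For all sufficiently small $\epsilon$, the least sample size $N(\epsilon)$ with $\MM^1_N(m,3)\le\epsilon$ satisfies
\begin{align*}
c\,\frac{1-\alpha}{\alpha\epsilon^4}\le N(\epsilon)\le C\,\frac{1-\alpha}{\alpha\epsilon^4}\log\log\frac1\epsilon.
\end{align*}
Here we used that the minimax error is nonincreasing in $N$.

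\begin{remark}\longthmtitle{Path flows and equilibrium cost}
The guarantees in~\cite{C22} concern path flows, which are harder to estimate than edge flows. In Lemma~\ref{le:bundle} we have $\chi^\top f=\xi^\top v=-\norm v^2$, and the restriction of $\chi$ to $\TT$ has norm at most $5$. Hence $\theta_n\norm f\ge1/2240$. The testing argument above, applied to $\theta=0$ and $\theta=\theta_n$, shows that a small constant error in path flows requires $N\ge c\,16^n\tau/\alpha^2$, although the equilibrium is unique.

By~\eqref{eq:eqcost}, the equilibrium cost is $3T+\theta\Sigma$, where
\begin{align*}
\Sigma=\frac{\gamma+1-2^n}{n+1}+\frac{2^{n-1}+1}{n+2}\le-\frac{2^{n-2}}{n+1}.
\end{align*}
So, for fixed $\alpha$, even this scalar has minimax error $\Omega(N^{-1/4}/\log N)$ on networks with $O(\log N)$ edges. For $\alpha\le1/2$, the sign of $\Sigma$ means that making a delay more likely lowers the cost of every agent. With additive costs, such a Braess paradox cannot occur in a series-parallel network~\cite{Milchtaich}. \oprocend
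\end{remark}

\subsection{Flow-dependent Delays}

The general model of~\cite{C22} lets the uncertain part of a cost depend on the flow. Accordingly, we now replace a delay $u_e$ by $g_e(\ell_e,u_e)$ for a known function $g_e$. Edge flows need no longer be unique, so the error is the distance to the set $L^*$ of equilibrium edge flows.

\begin{theorem}\longthmtitle{Failure of uniform consistency}\label{th:floor}
Let $\alpha\le1/2$ and $n\ge n_\alpha$. On the three-bundle network there is a family of games with affine congestion costs of slope one and independent delays such that:
\begin{enumerate}
\item the games differ only in the delay distribution of one edge;
\item only this delay depends on the flow, and for each realization it is nondecreasing and $150\cdot2^{-n}$-Lipschitz in the flow on its edge;
\item for every $N$ and every estimator, some game of the family has
\begin{align*}
\Eb\dist(\lhat,L^*)\ge2^{-n}/500.
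\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
Use the game of Lemma~\ref{le:bundle}. Let $s_0$ be the flow of $h^0$ on the edge $x_n$, and let $\clip$ be the projection onto $[-\theta_n/4,\theta_n/4]$. Make the magnitude $\zeta$ depend on the flow $s$ on that edge through
\begin{align*}
\Gamma(\zeta(s))=\Gamma(\zeta_0)+32\clip\bigl((s-s_0)/\mu\bigr).
\end{align*}
The function $\zeta(\cdot)$ is nondecreasing and stays within $1/16$ of $\zeta_0$. Its Lipschitz constant is at most $256/(7\mu)\le150\cdot2^{-n}$. A sample reveals which of the three atoms of this delay occurred. The family is given by $q=(1+t)q_0$ with $\abs t\le\theta_n$. Each game has an equilibrium because $G$ is continuous.

Take any equilibrium, and let $s$ be its flow on $x_n$. It is also an equilibrium of the game in which $\zeta$ is frozen at $\zeta(s)$. Since $q_0/(4\alpha)=1/32$, the frozen game has parameter
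\begin{align*}
\theta=\clip\bigl((s-s_0)/\mu\bigr)+t\,\Gamma(\zeta(s))/32\in[-\theta_n,\theta_n].
\end{align*}
By Lemma~\ref{le:bundle}, the equilibrium is $h^0+\theta f$, so $s-s_0=\theta\mu$. Substituting gives
\begin{align*}
\theta-\clip(\theta)=t\,\Gamma(\zeta(s))/32.
\end{align*}
Thus every equilibrium has $\theta>\theta_n/4$ if $t>0$, and $\theta<-\theta_n/4$ if $t<0$.

For every $t\ne0$, the sets $L^*$ for $t$ and $-t$ are consequently at distance at least $\mu\theta_n/2\ge2^{-n}/224$. For fixed $N$, the total variation distance between the two sample laws tends to zero with $t$. The claim follows from~\eqref{eq:lecam}. \qed
\end{proof}

\begin{remark}\longthmtitle{Size of the residual error}
Suppose that every delay is $\rho$-Lipschitz in the flow on its edge. Then each empirical path CVaR is $\sqrt K\rho$-Lipschitz in $\ell$. Freezing the true and the empirical game at their equilibria and using~\eqref{eq:basic} gives
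\begin{align*}
\norm{\lhat-\ell^*}\le2\sqrt K\rho+\sqrt{2\norm{\rhat(\ell^*)-r(\ell^*)}_\infty}.
\end{align*}
The error in Theorem~\ref{th:floor} therefore has the largest possible order in $\rho$. The theorem is compatible with the consistency proved in~\cite{C22}, which holds for each distribution separately. It shows that no sample size can work for all distributions at once. \oprocend
\end{remark}

\section{Conclusions}

We identified the worst-case exponent for estimating the edge flows of a risk-based Wardrop equilibrium. For regular risk measures it is $1/2$ under additivity and $1/4$ otherwise, and SAA attains the latter. For the CVaR, three bundles of parallel edges produce the slow rate, and a very weak dependence of a delay on the flow rules out any uniform rate. It remains open whether the factor $(\log m)^{1/4}$ in Theorem~\ref{th:cvar} is needed when $m$ is logarithmic in $N$, and which non-additive risk measures produce the slow rate with a single OD pair.

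\section{Appendix}

We verify the regularity of the CVaR. Deviation bounds of this order are due to Wang and Gao~\cite{WG}. The short proof below gives the form used above and allows atoms.

\begin{lemma}\longthmtitle{Concentration of the empirical CVaR}\label{le:conc}
The risk measure $\CVaR_\alpha$ satisfies~\eqref{eq:regular} with $\sigma(L)^2=32L^2/\alpha$.
\end{lemma}
\begin{proof}
Let $p(s)=\Pb(Z>s)$, let $\widehat p(s)$ be its empirical version, and put $W_s=\sqrt{\widehat p(s)}-\sqrt{p(s)}$. The Kullback--Leibler divergence between Bernoulli laws with means $a$ and $p$ is at least $(\sqrt a-\sqrt p)^2$. Chernoff's bound therefore gives $\Pb(\abs{W_s}\ge t)\le2e^{-Nt^2}$, and integration yields $\Eb\exp(NW_s^2/2)\le3$.

The quantile representation of the CVaR gives
\begin{align*}
\CVaR_\alpha[Z]=-L+\int_{-L}^L\min\{1,p(s)/\alpha\}\,ds,
\end{align*}
and likewise for the empirical law. The map $y\mapsto\min\{1,y^2/\alpha\}$ is $2/\sqrt\alpha$-Lipschitz. By the Cauchy--Schwarz inequality,
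\begin{align*}
\frac{\alpha N}{32L^2}\bigl(\Rhat^N[Z]-R[Z]\bigr)^2\le\frac1{2L}\int_{-L}^L\frac{NW_s^2}{2}\,ds.
\end{align*}
Exponentiate, apply Jensen's inequality to the average over $s$, and take expectations. \qed
\end{proof}

\end{document}
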